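\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newcommand{\program}[1]{\mathtt{#1}}
\newcommand{\cred}{\operatorname{cr}}
\newcommand{\Cred}{\mathsf{Cred}}
\newcommand{\shP}{\#\mathsf{P}_1}
\newcommand{\Start}{\mathit{start}}
\newcommand{\Bad}{\mathit{bad}}
\newcommand{\Spacer}{\mathit{spacer}}
\newcommand{\Probe}{\mathit{probe}}
\newcommand{\Itm}{\mathit{item}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}
\title{The Price of Indifference in PEDAL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An agent in Logan's logic PEDAL spreads her credence evenly over the program
valuations in each cell of a partition. I ask whether she can compute the
credences that result. For a fixed formula in which each atomic program has at
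most one call site inside loops, she can do so exactly, in time polynomial in
the number of states. With one more call site the problem can be
$\shP$-complete under Turing reductions, even for an agent who is indifferent
among all valuations. This happens for a single Hoare triple in which just one
atomic program occurs twice. It also happens for a formula with no atomic
formulas, where the only input is the number of states.
\end{abstract}

\section{Introduction}

The vocabulary is that of PEDAL \cite{logan}. Ground formulas $\gamma$ and
programs $\pi$ are built from atomic formulas $a$ and atomic programs
$\program{p}$ by
\[
\gamma := a\mid\bot\mid\neg\gamma\mid\gamma\lor\gamma\mid
\langle\pi\rangle\gamma\mid\Box\gamma
\qquad
\pi := \program{p}\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*\mid{?\gamma}.
\]
A \emph{machine} $M$ is a finite nonempty set $S$ of states with a valuation of
the atomic formulas. A \emph{program valuation} $v$ gives each atomic program a
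relation on $S$. It turns $M$ into a model $M(v)$ of propositional dynamic
logic, in which we read $\Box$ as `at every state'. A PEDAL-model over $M$ adds
a finite partition of the program valuations into cells, and gives the cells
probabilities that are positive only on finite cells. The agent is indifferent
among the members of a cell, so they share its probability evenly. Her credence
$\mu(s,\gamma)$ is the total probability of the $v$ with $M(v),s\vDash\gamma$.

Fix a finite set $\mathcal P$ containing the atomic programs of $\gamma$. The
simplest agent puts all her weight on one cell, consisting of the valuations
that are empty outside $\mathcal P$. Write $\cred(\gamma)$ for her credence,
leaving $M$ and $s$ implicit. It is the probability of $\gamma$ when an
independent fair coin decides, for each triple $(u,\program{p},u')$, whether
$\langle u,u'\rangle\in v(\program{p})$. For fixed $\gamma$, let
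$\Cred(\gamma)$ be the problem of computing $\cred(\gamma)$ exactly, given $M$
and $s$. Machines are listed state by state, so `polynomial' means polynomial
in $|S|$.

Valiant's class $\shP$ \cite{valiant} consists of the functions that count the
accepting computations of a nondeterministic polynomial-time Turing machine on
unary inputs. Throughout, hardness and completeness refer to polynomial-time
Turing reductions. The class has complete functions \cite{beame}, and these are
not computable in polynomial time unless $\mathsf E=\mathsf{NE}$ (see
\cite[\S2.3]{kuang2}). Every $\Cred(\gamma)$ reduces to a $\shP$ function.
Indeed, the relevant part of $(M,s)$ is described up to isomorphism by a fixed
number of integers of size $O(|S|)$. We can code these as one unary input,
guess $v$, and check $\gamma$.

Call an occurrence of an atomic program a \emph{loop call} if it lies in a
subprogram $\pi^*$ without lying in one of the tests of $\pi$. For example, in
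$\langle\program{p}\rangle[(?\langle\program{q}\rangle a;\program{p})^*]b$ the
only loop call is the second $\program{p}$. I will prove the following.

\begin{theorem}\label{easy}
If no atomic program has more than one loop call in $\gamma$, then
$\Cred(\gamma)$ is solvable in polynomial time.
\end{theorem}

\begin{theorem}\label{hard}
There is a program $\pi$, with only atomic tests, in which one atomic program
occurs twice and no other occurs more than once, such that
$\Cred(\Box(\Start\to[\pi]\neg\Bad))$ is $\shP$-complete. Here $\Start$ and
$\Bad$ are atomic.
\end{theorem}

\begin{theorem}\label{bare}
There is a ground formula $\gamma$ without atomic formulas, in which one atomic
program has two loop calls and no other has more than one, such that
$\Cred(\gamma)$ is $\shP$-complete. So it is $\shP$-complete to count the
labelled transition systems on $\{1,\dots,N\}$ that satisfy $\gamma$, given $N$
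in unary.
\end{theorem}

\section{A Motivating Example}

Let us borrow the agent of \cite{logan}, Anne, and give her a machine with
three states. The first satisfies only $A$, the second only $B$, and the third
neither. She is 60\% sure of (i) below, has no other opinion about
$\program{p}$, and wants to know about (ii).
\begin{enumerate}[(i)]
\item $\Box(A\to[\program{p}]A)$: running $\program{p}$ preserves $A$.
\item $\Box(A\to[\program{p}^*]\neg B)$: iterating $\program{p}$ never leads
from $A$ to $B$.
\end{enumerate}
On this machine (i) implies (ii), so her credence in (ii) is at least 60\%. The
proof system of \cite{logan} is designed to deliver bounds like this one. Such
bounds make no use of indifference, since they must hold in all models and a
model is free to use singleton cells.

But Anne's cells are not singletons. They are the 128 valuations of
$\program{p}$ that satisfy (i) and the 384 that don't. Of the latter, 64
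satisfy (ii). So the semantics gives her the exact credence
$0.6+0.4\cdot\frac{64}{384}=\frac23$. In general, if her cells of positive
weight are described by formulas $\theta_1,\dots,\theta_k$ and have weights
$w_1,\dots,w_k$, then
\begin{equation}\label{cells}
\mu(s,\gamma)=\sum_{i=1}^k w_i\,
\frac{\cred(\gamma\land\theta_i)}{\cred(\theta_i)}.
\end{equation}

\textbf{The question of this paper is whether Anne can efficiently work out the
credences that her indifference commits her to.}

The answer turns on a feature that Logan stresses. PEDAL puts its probabilities
on whole valuations, so two calls to $\program{p}$ consult the same unknown
relation. If we rename one of the two repeated calls in Theorem~\ref{hard}, then
Theorem~\ref{easy} applies. What makes that problem hard is Anne's knowledge
that the two calls run the same code.

Obtaining credences by counting structures is the random-worlds method of
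\cite{ghk}. Its complexity for a fixed sentence is studied under the name of
symmetric model counting. The problem is polynomial for two-variable logic
\cite{vdb}, even with an axiom such as strong connectivity or acyclicity on one
relation \cite{kuang1}. Theorem~\ref{easy} is proved by methods in that
tradition and in that of Gilbert's recurrences for random graphs
\cite{gilbert}.

The main contribution is the pair of lower bounds. The closest earlier ones
that I know of give $\shP$-hardness for a three-variable sentence \cite{beame},
for sentences with two unary functions \cite{kuzelka}, and, using adjustable
weights, for a conjunctive query \cite{beame} and for two-variable logic with
two linear orders or two acyclic relations \cite{kuang2}. Those proofs force
the structures being counted to carry orders, functions or grids. A ground
formula cannot say that a program is functional or acyclic, and indifference
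leaves no weights to adjust. Path queries are known to be hard with all
probabilities equal to $\frac12$ when the graph of permitted edges is part of
the input \cite{amarilli}, but for Anne every edge is permitted.
Theorem~\ref{hard} shows that one regular path query with vertex tests is hard
with no such graph, no weights and no further axioms. Theorem~\ref{bare} uses a
richer formula to dispense with the given vertex labels as well.

Since we cannot force a computation into the valuations, we will find one in
the \emph{invariants} that prove a Hoare triple correct. We count valuations by
integrating over real-valued invariants, and then isolate the invariants whose
values, read in increasing order, spell out a run of a queue automaton.

\section{Reasoning About Single Calls}

When states are coloured from a fixed finite set, the \emph{census} of the
colouring records how many states have each colour. There are only polynomially
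many censuses.

\begin{lemma}\label{loop}
Fix atoms $a$ and $e$, and a program $\pi$ with atomic tests in which no atomic
program occurs twice. Suppose that the colour of a state determines which atoms
hold there. Suppose that the triples $(u,\program{p},u')$ are present
independently, each with a probability in $\{0,\frac12\}$ determined by
$\program{p}$ and the colours of $u$ and $u'$. Then the probability of
$\Box(e\leftrightarrow\langle\pi\rangle a)$ is computable from the census in
polynomial time.
\end{lemma}
\begin{proof}
The usual translation of regular expressions turns $\pi$ into an automaton with
a set $L$ of locations, one initial and one final. Each atomic program labels
just one transition. The other transitions are tests or empty moves; call them
silent. The formula $\langle\pi\rangle a$ holds at $u$ iff, in $S\times L$, the
pair of $u$ and the initial location can reach a pair of an $a$-state and the
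final location.

Search backwards from the latter pairs. Let $F_{-1}=\emptyset$, and let $F_0$
be their closure under silent predecessors. Obtain $F_{t+1}$ from $F_t$ by
adding the predecessors of $F_t\setminus F_{t-1}$ and closing under silent
predecessors again. Stage $t$ inspects the triple $(u,\program{p},u')$ just
when $(u',l)\in F_t\setminus F_{t-1}$, where $l$ is the target of the unique
$\program{p}$-transition. So no triple is inspected twice.

Let the \emph{status} of $u$ at stage $t$ be its colour together with the
fibres of $F_{t-1}$ and $F_t$ over $u$. Silent moves don't change the state.
Hence the next status of $u$ is determined by its present status and the set of
$\program{p}$ for which some triple $(u,\program{p},u')$ now inspected is
present. Given the earlier stages, these events are independent over all $u$
and $\program{p}$. Each has probability $1-2^{-k}$, where $k$ can be read off
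from $\program{p}$, the colour of $u$, and the census of statuses.

The census of statuses is therefore a Markov chain on polynomially many points.
Its transition probabilities are sums of polynomially many multinomial terms.
Run it for $|S||L|$ stages, by which time the search is over. Then add up the
probabilities of the censuses in which the initial location has been found over
exactly the $e$-states. All the numbers involved have polynomial length. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{easy}]
Name the parts of $\gamma$ by fresh atoms, from the inside out. To name
$\langle\pi_1;\pi_2\rangle a$, first name $\langle\pi_2\rangle a$ by $b$ and
then name $\langle\pi_1\rangle b$. Treat unions as disjunctions and tests as
conjunctions. At a star, name the tested formulas and otherwise leave the
program alone. This gives a list of definitions, the last of which names
$\gamma$. Each defines an atom $e$ from earlier atoms in one of four ways:
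\begin{center}
(1) as a Boolean combination;\quad (2) as $\Box a$;\quad
(3) as $\langle\program{p}\rangle a$;\quad (4) as $\langle\pi^*\rangle a$.
\end{center}
In (4) the tests are atomic. The occurrences of atomic programs in definitions
of form (4) are exactly the loop calls of $\gamma$.

For each $v$, exactly one interpretation of the new atoms makes all the
definitions correct. So the indicator of $M(v),s\vDash\gamma$ is the sum, over
interpretations making the last atom true at $s$, of the indicator that all the
definitions are correct. For a definition of form (3), let $\nu_u$ be the
indicator that $u$ has no $\program{p}$-successor satisfying $a$. Correctness
at $u$ is indicated by $\nu_u$ if $e$ is false at $u$, and by $1-\nu_u$ if $e$
is true there. As in \cite{vdb}, multiply out all the factors $1-\nu_u$.

A term of the resulting sum is specified by a colouring. The colour of $u$
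records its atoms, whether $u=s$, and which summands were chosen at $u$. The
term is zero unless the definitions of forms (1) and (2) are correct.
Otherwise it is, up to sign, the indicator that certain triples are absent and
that the definitions of form (4) are correct. Whether a triple must be absent
depends only on its program and its two colours.

If $b$ triples must be absent, this happens with probability $2^{-b}$. Given
that it does, the definitions of form (4) are correct independently, since they
share no atomic programs, and Lemma~\ref{loop} applies to each. So the
expectation of the term is computable from the census. Sum over censuses,
multiplying each by the number of colourings of $(M,s)$ that have it. \qed
\end{proof}

\begin{corollary}\label{cellcor}
Let $\gamma$ be as in Theorem~\ref{easy}. If Anne's cells are described by
fixed star-free formulas and have rational weights, then $\mu(s,\gamma)$ is
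computable in polynomial time.
\end{corollary}
\begin{proof}
Star-free formulas add no loop calls, so we can use (\ref{cells}). \qed
\end{proof}

\section{Adding a Second Call Part 1: Invariants}

\subsection{The Triple}

A \emph{queue automaton} has finitely many control states, with $q_0$ initial,
and finitely many transitions. Each transition leaves one control state, enters
one control state, and either enqueues or dequeues a specified symbol. A
\emph{run} is a sequence of transitions that forms a path from $q_0$ and can be
executed on a first-in-first-out queue that starts and ends empty. The
following simulation is folklore.

\begin{lemma}\label{queue}
For each $f\in\shP$ there is a queue automaton with transitions \emph{read} and
\emph{halt} such that $f(t)$ is the number of runs that use \emph{read} exactly
$t$ times and use \emph{halt}. These runs have length polynomial in $t$.
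\end{lemma}
\begin{proof}
Take a one-tape polynomial-time Turing machine with $f(t)$ accepting
computations on $1^t$. Let \emph{read} be a loop at $q_0$ that enqueues an
input symbol. The automaton leaves $q_0$ for good by enqueuing an end marker.
After that it keeps the current configuration in the queue and rotates the
queue once per step, branching only where the Turing machine does. On
acceptance it empties the queue. The final dequeue, of the marker, is
\emph{halt}, and it enters a control state that no transition leaves. \qed
\end{proof}

Fix such an automaton for a $\shP$-complete $f$. A \emph{kind} is a pair
$\kappa=(e_1,e_2)$ of transitions, where $e_1$ enqueues the symbol that $e_2$
dequeues. In a run, the $i$th enqueue and the $i$th dequeue form a kind. For
$\nn=(n_\kappa)$, let $R(\nn)$ be the number of runs in which each kind
$\kappa$ arises $n_\kappa$ times. By Lemma~\ref{queue}, $f(t)$ is a sum of
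polynomially many values $R(\nn)$. So it will suffice to compute $R(\nn)$ in
time polynomial in $n=\sum_\kappa n_\kappa\geq1$, using an oracle for
credences.

Our atomic formulas will be called \emph{sorts}. Each sort has one or two
\emph{ports}.
\begin{itemize}
\item The sorts $\Start$, $\Bad$ and $\Spacer$ have only port 1.
\item The sort $\Probe$ has ports 1 and 2.
\item For each kind $(e_1,e_2)$ and each subset of $\{1,2\}$ there is an
\emph{item sort}, with ports 1 and 2. The ports in the subset are
\emph{active}. Port $i$ carries the transition $e_i$, and we say that it enters
and leaves the control states that $e_i$ does.
\end{itemize}
Write $?\Itm$ for the union of the tests $?c$ over all item sorts $c$.

We now build four programs $\alpha_{ij}$, for $i,j\in\{1,2\}$, each a union of
summands. To add a \emph{link} from port $i$ of sort $c$ to port $j$ of sort
$c'$ is to take a fresh atomic program $\program{p}$ and add the summand
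$?c;\program{p};{?c'}$ to $\alpha_{ij}$. The summands are these:
\begin{enumerate}[(S1),leftmargin=*]
\item Two links from the port of $\Spacer$ to itself. Also a link in each
direction between that port and each port of $\Start$, of $\Bad$, and of each
item sort.
\item Links for each active port $x$ of an item sort and each port $y$ of an
item sort. If $q$ is the control state that $x$ leaves, we add a link from $y$
to $x$ when $y$ enters $q$, and a link from $x$ to $y$ when $y$ leaves $q$.
These links \emph{belong to} $x$.
\item For each item sort, a link from port 1 of $\Probe$ to its port 1, and a
link in each direction between port 2 of $\Probe$ and its port 2.
\item The summand $?\Itm;\program{twice};{?\Probe}$ in both $\alpha_{11}$ and
$\alpha_{22}$.
\item The summand $?\Itm$ in $\alpha_{12}$.
\end{enumerate}
Finally, put
\[
\pi=\big(\alpha_{11}\cup(\alpha_{12};\alpha_{22}^*;\alpha_{21})\big)^*,
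\qquad \eta=\Box(\Start\to[\pi]\neg\Bad).
\]
The atomic program $\program{twice}$ occurs twice in $\pi$, and all the others
occur once.

\subsection{Counting by Integrating}

Until Section~\ref{atoms}, every state has exactly one sort, and exactly one
state has each of the sorts $\Start$ and $\Bad$. The ports of a state $u$ are
the pairs $(u,i)$ with $i$ a port of its sort. Let $\sigma$ be the port of the
start state and $\tau$ the port of the bad state. Given $v$, draw an arc from
$(u,i)$ to $(u',j)$ whenever $\alpha_{ij}$ can take $u$ to $u'$. Cutting a path
at its visits to ports numbered 1 shows that $\eta$ holds iff there is no path
from $\sigma$ to $\tau$.

Call a triple $(u,\program{p},u')$ a \emph{coin} if $u$ and $u'$ pass the tests
on either side of $\program{p}$. No other triple affects $\eta$. A coin that is
present creates one arc, or two if its program is $\program{twice}$. Let $Z$ be
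the number of settings of the coins that make $\eta$ true. It is $\cred(\eta)$
times a known power of two.

Let $\Omega$ be the polytope of functions $h$ from ports to $[0,1]$ such that
$h(\sigma)=1$, $h(\tau)=0$, and $h(u,1)\leq h(u,2)$ for every item $u$. Say
that $h$ \emph{respects} an arc from $x$ to $y$ if $h(x)\leq h(y)$. Thus every
$h\in\Omega$ respects the arcs from (S5). A coin is \emph{free} for $h$ if $h$
respects all the arcs that it would create.

We use integration with respect to the Euler characteristic
\cite{barvinok,viro}. On the linear span of the indicator functions of compact
convex polytopes in $\mathbb R^k$, there is a linear functional
$\int\cdot\,d\chi$ that takes the value 1 on every nonempty polytope. It takes
the value $(-1)^r$ on a relatively open $r$-simplex. It can be computed one
block of variables at a time, since integrating out some variables turns the
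indicator of a polytope into the indicator of its projection.

\begin{lemma}\label{integral}
$Z=\int_\Omega 2^{\mathrm{free}(h)}\,d\chi(h)$, where $\mathrm{free}(h)$ is the
number of coins free for $h$.
\end{lemma}
\begin{proof}
For a given setting of the coins, the $h\in\Omega$ that respect every arc form
a compact convex polytope of invariants. It is empty if there is a path from
$\sigma$ to $\tau$. Otherwise it contains the indicator of the set of ports
reachable from $\sigma$. So its Euler characteristic is the truth value of
$\eta$. Now sum over settings. A given $h$ is an invariant for exactly those
settings in which every coin that isn't free is absent. \qed
\end{proof}

This is a relative of Stanley's reciprocity for order-preserving maps
\cite{stanley}, which is used in \cite{kuang1} to obtain algorithms. We will use
it to obtain a lower bound.

Fix $n$ items, with their sorts, and $m$ probes. Write $Z_d$ for the value of
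$Z$ when there are $d$ spacers. Let $g$ be the restriction of $h$ to $\sigma$,
$\tau$ and the $2n$ item ports. No coin joins two probes, or a probe and a
spacer. Integrating out the probes and spacers therefore gives
\begin{equation}\label{fubini}
Z_d=\int 2^{C(g)}\,W(g)^m\,V_d(g)\,d\chi(g).
\end{equation}
Here $C(g)$ counts the free coins from (S2), $W(g)$ is the integral over the
two values of one probe, and $V_d(g)$ is the integral over the values of all
the spacers. By the argument of Lemma~\ref{integral}, $W(g)$ is the number of
settings of one probe's coins whose arcs are respected by some extension of $g$
to that probe. In particular it is a nonnegative integer.

A \emph{face} is the set of all $g$ that induce a given weak order on their
$2n+2$ ports. If the members of a face take $r$ distinct values strictly
between 0 and 1, the face is a relatively open $r$-simplex. Both $C$ and $W$
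are constant on faces. The faces with $r=2n$ correspond to the linear orders
$\prec$ of the item ports in which $(u,1)\prec(u,2)$ for every item $u$. Call
these orders \emph{schedules}.

\section{Adding a Second Call Part 2: A Reduction}

A schedule lists a sequence of transitions. To get from (\ref{fubini}) to the
number of runs, we must discard three things: faces that aren't schedules,
schedules that aren't paths, and paths that aren't first-in-first-out. These
are handled by the spacers, the active ports and the probes, respectively.

\subsection{Removing Ties}

Ties between values only make more coins free, so the faces we want are not the
dominant ones. We will cancel the others exactly, by evaluating a generating
function at a $2$-adic zero of the formal power series
\[
\Phi(w)=\sum_{b\geq0}4^{\binom b2}\frac{w^b}{b!}
=1+w+2w^2+\tfrac{32}{3}w^3+\cdots.
\]

\begin{lemma}\label{spacers}
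Suppose $g$ takes the values $0=t_0<t_1<\dots<t_{r+1}=1$, and takes $t_j$ at
$\ell_j\geq1$ ports. Let $e_d=d(2n+d+3)$. Then
\[
\sum_{d\geq0}2^{-e_d}\,V_d(g)\,\frac{w^d}{d!}
=\Phi(w)^{-(r+1)}\prod_{j=0}^{r+1}\Phi(2^{\ell_j}w).
\]
\end{lemma}
\begin{proof}
Count the free coins from (S1). A spacer and a port in the domain of $g$ have
one free coin between them, or two if their values are equal. Two different
spacers have two, or four if their values are equal. Each spacer also has two
free coins to itself. Without ties the total is
$d(2n+2)+2\binom d2+2d=e_d$.

A group of $b$ spacers at the value $t_j$ thus contributes an extra factor
$2^{\ell_jb}4^{\binom b2}$. So the exponential generating function for the
spacers at $t_j$ is $\Phi(2^{\ell_j}w)$. The spacers in an open interval
$(t_j,t_{j+1})$ form a sequence of $k\geq0$ nonempty groups, with equal values
within each group. The $k$ values range over an open $k$-simplex. So the
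generating function for an interval is
$\sum_k(-1)^k(\Phi(w)-1)^k=1/\Phi(w)$. Multiply over the $r+2$ points and the
$r+1$ intervals. \qed
\end{proof}

\begin{lemma}\label{ties}
With an oracle for $\Cred(\eta)$, the sum
$K=\sum_\prec 2^{C(\prec)}W(\prec)^m$ over all schedules is computable in time
polynomial in $n+m$.
\end{lemma}
\begin{proof}
By (\ref{fubini}) and Lemma~\ref{spacers},
\begin{equation}\label{series}
\Phi(w)^{2n+1}\sum_{d\geq0}\frac{Z_d\,w^d}{2^{e_d}\,d!}
=\sum_{\text{faces}}(-1)^r\,2^{C}W^m\,\Phi(w)^{2n-r}
\prod_{j=0}^{r+1}\Phi(2^{\ell_j}w).
\end{equation}
There are at most $(2n)!$ schedules, $C=O(n^2)$, and $W\leq2^{4n}$. So we can
choose $T$, polynomial in $n+m$, with $0\leq K<2^T$.

For $b\geq1$ the exponent of 2 in $b!$ is at most $b-1$. Hence the exponent of
2 in $4^{\binom b2}/b!$ is at least $(b-1)^2\geq b-1$. It follows that all the
coefficients on the right of (\ref{series}) have odd denominators, so we can
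reduce them modulo $2^T$. Each summand there contains $2n+2$ series of the form
$\Phi(2^\ell w)$ with $\ell\geq0$. The exponent of 2 in its $d$th coefficient
is therefore at least $d-(2n+2)$.

So, modulo $2^T$, the series $\Phi$ is a polynomial, and (\ref{series}) is a
polynomial $G$ of degree less than $T+2n+2$. Ask the oracle for the $Z_d$ with
$d<T+2n+2$. From these, compute the corresponding coefficients on the left of
(\ref{series}) as rationals, and reduce them to obtain $G$.

The same estimate shows that $\Phi(w)\equiv1+w\pmod 2$. By Hensel's lemma there
is an integer $w_0$ with $\Phi(w_0)\equiv0\pmod{2^T}$, and we can find it one
binary digit at a time. At $w_0$, every summand with $r<2n$ vanishes. The
remaining faces are the schedules, and for them all the $\ell_j$ are 1. Thus
\[
G(w_0)\equiv\Phi(2w_0)^{2n+2}K\pmod{2^T}.
\]
Since $\Phi(2w_0)$ is odd, we can divide and recover $K$. \qed
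\end{proof}

\subsection{Following the Automaton}

Call a schedule \emph{legal} if the transitions that it lists form a path from
$q_0$.

\begin{lemma}\label{legal}
Fix the kinds of the $n$ items. With an oracle for $\Cred(\eta)$, the sum of
$W(\prec)^m$ over the legal schedules is computable in time polynomial in
$n+m$.
\end{lemma}
\begin{proof}
For any set $X$ of item ports, we can choose the items' sorts so that exactly
the ports in $X$ are active. Let $K_X$ be the resulting sum from
Lemma~\ref{ties}. The function $W$ does not depend on $X$.

Let $x$ be an item port that leaves $q$. Using square brackets for truth
values, put
\begin{align*}
\delta(x)&=[q=q_0]+|\{y\prec x: y\text{ enters }q\}|
-|\{y\prec x:y\text{ leaves }q\}|,\\
\off(x)&=|\{y:y\text{ leaves }q\}|+[x\text{ enters }q]-[q=q_0].
\end{align*}
Suppose $x$ is active. Its links provide one free coin for each $y\preceq x$
that enters $q$, and one for each $y\succeq x$ that leaves $q$. That makes
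$\delta(x)+\off(x)$ in all. So
$C(\prec)=\sum_{x\in X}(\delta(x)+\off(x))$. Since $\off(x)$ does not depend on
the schedule,
\[
\sum_X(-1)^{2n-|X|}\,2^{-\sum_{x\in X}\off(x)}K_X
=\sum_\prec W(\prec)^m\prod_x\big(2^{\delta(x)}-1\big).
\]
A summand on the left depends only on the census of sorts. After grouping equal
summands, we can evaluate that side by polynomially many uses of
Lemma~\ref{ties}.

Now suppose that the transitions before $x$ form a path from $q_0$. Then
$\delta(x)$ is 1 if this path ends at $q$, and 0 otherwise. So the product on
the right is 1 for a legal schedule. For any other schedule, the first port
that fails to continue the path contributes a factor 0. \qed
\end{proof}

\subsection{Enforcing the Queue}

Call a schedule \emph{orderly} if the first ports of the items come in the same
order as their second ports. Let $D(i,j)$ be the number of items whose first
port is among the earliest $i$ first ports and whose second port is among the
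earliest $j$ second ports. Always $D(i,j)\leq\min(i,j)$. An orderly schedule
gives equality everywhere, while any other schedule has $D(i,i)<i$ for some
$i$. The next lemma is where the repeated call does its work.

\begin{lemma}\label{probe}
There is a positive integer $W_0$, computable in time polynomial in $n$, such
that $W(\prec)=W_0$ for orderly schedules and
$W(\prec)\leq(1-\frac1{8n^2})W_0$ for all others.
\end{lemma}
\begin{proof}
Let $y_1$ and $y_2$ be the values at a probe's ports. By (S3) and (S4), the
probe shares four coins with each item $u$. When present, they demand
respectively that
\begin{gather*}
\text{(a) } y_1\leq g(u,1),\qquad
\text{(b) } y_2\leq g(u,2),\qquad
\text{(c) } g(u,2)\leq y_2,\\
\text{(d) } g(u,1)\leq y_1\text{ and }g(u,2)\leq y_2.
\end{gather*}
The demands of a setting can be met iff they are met by the largest
$y_1,y_2\in[0,1]$ that its (a)- and (b)-coins allow. Suppose that $i$ first
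ports of items have values at most this $y_1$, and $j$ second ports have values
at most this $y_2$. Then $1\leq i,j\leq n$. The number of settings of the
(a)-coins that give $i$ is $\rho_i$, where $\rho_i=2^{n-i}$ for $i<n$ and
$\rho_n=2$. Likewise $\rho_j$ settings of the (b)-coins give $j$. Exactly $j$
of the (c)-coins and $D(i,j)$ of the (d)-coins may then be present. Hence
\[
W(\prec)=\sum_{i,j=1}^n\rho_i\,\rho_j\,2^{\,j+D(i,j)}.
\]
Let $W_0$ be this sum with $\min(i,j)$ in place of $D(i,j)$. We have
$2^{n-i}\leq\rho_i\leq2^{n-i+1}$, so $W_0\leq n^22^{2n+2}$. If $D(i,i)<i$, the
term with $j=i$ loses at least $2^{2n-2i}2^{2i-1}=2^{2n-1}$, which is at least
$W_0/8n^2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{hard}]
Given $\nn$, take $n_\kappa$ items of each kind $\kappa$. In an orderly
schedule, the $i$th dequeue belongs to the same item as the $i$th enqueue. So
it comes later and concerns the same symbol. A legal orderly schedule is
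therefore just a run counted by $R(\nn)$, together with a kind-preserving
assignment of the items to its enqueue--dequeue pairs. There are
$R(\nn)\prod_\kappa n_\kappa!$ of these.

Apply Lemma~\ref{legal} with $m=32n^4$ and divide by $W_0^m$. By
Lemma~\ref{probe}, each legal orderly schedule contributes 1. The other legal
schedules together contribute a nonnegative amount that is at most
\[
(2n)!\,\Big(1-\frac1{8n^2}\Big)^m\leq(2n)^{2n}e^{-4n^2}<1.
\]
Rounding down and dividing by $\prod_\kappa n_\kappa!$ gives $R(\nn)$. So $f$
reduces to $\Cred(\eta)$. The upper bound was noted in the introduction. \qed
\end{proof}

\section{Addressing the Atomic Formulas}\label{atoms}

The reduction chooses how many states have each sort, so one might suspect that
the difficulty lies in the machines it builds. In fact a bare set of states is
enough. We will let the program valuation choose the sorts, and arrange for the
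census we want to contribute at an exponential rate that no other census
shares.

List the sorts as $c_1=\Start$, $c_2=\Bad$, $c_3,\dots,c_k$. Take fresh atomic
programs $\program{r}_0,\dots,\program{r}_k$ and
$\program{t}_1,\dots,\program{t}_k$. For $1\leq i\leq k$, define
\[
\hat c_i=[\program{r}_i]\bot,\qquad
\phi_i=[\program{t}_i]\neg(\hat c_1\lor\hat c_2\lor\hat c_i)\land
\neg\phi_{i+1},\qquad\text{where }\phi_{k+1}=\bot.
\]
Let $\hat\eta$ be $\eta$ with each $c_i$ replaced by $\hat c_i$. Let $\psi$ say
that at most one $\hat c_i$ holds, and that if one does then so does
$\langle\program{r}_0\rangle\top$. Put
\[
\gamma=\hat\eta\land\Diamond\hat c_1\land\Diamond\hat c_2\land
\Box(\psi\land\phi_1).
\]
This formula has no atomic formulas, and its loop calls are those of $\eta$.

From now on $\nn=(n_1,\dots,n_k)$ ranges over censuses of sorts with
$n_1,n_2\geq1$, and $|\nn|=\sum_in_i$. Let $H(\nn)$ be the value of
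$\cred(\eta)$ on a machine with census $\nn$. Let $m_1=m_2=n_1+n_2$, and
$m_i=n_1+n_2+n_i$ for $i>2$. Define
\[
\lambda_{k+1}=0,\qquad\lambda_i=2^{-m_i}(1-\lambda_{i+1}),\qquad
\Lambda(\nn)=2^{-|\nn|}\lambda_1.
\]

\begin{lemma}\label{mixture}
On a machine with $N$ states, $\cred(\gamma)=(1-2^{-N})^{kN}F(N)$, where
\[
F(N)=\sum_{\nn}\binom{N}{|\nn|}\binom{|\nn|}{n_1,\dots,n_k}
H(\nn)\,\Lambda(\nn)^N.
\]
\end{lemma}
\begin{proof}
Fix an assignment of sorts to some of the states, with census $\nn$. Consider
the event that the $\hat c_i$ define this assignment and $\psi$ holds
everywhere. Each unsorted state contributes a factor $(1-2^{-N})^k$ to its
probability, and each sorted state a factor $2^{-N}(1-2^{-N})^k$. Given this
event, $\phi_1$ holds at each of the $N$ states independently, with probability
$\lambda_1$. Independently of that, $\hat\eta$ holds with probability $H(\nn)$,
because the tests in $\pi$ shut out the unsorted states. Sum over assignments.
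\qed
\end{proof}

\begin{lemma}\label{rates}
Let $\ba$ be a census with $a_1=a_2=1$, and let $j=|\ba|$. Then
$\Lambda(\ba)\geq\frac32\,2^{-j-3}$. For every $\nn\neq\ba$ we have
$\Lambda(\nn)\neq\Lambda(\ba)$ and $\Lambda(\nn)\leq2^{-|\nn|-2}$.
\end{lemma}
\begin{proof}
Every $m_i$ is at least 2, so every $1-\lambda_i$ lies in $[\frac34,1]$. This
gives both inequalities, since $m_1=2$ for $\ba$. A positive number can be
written in at most one way as a power of two times a member of $[\frac34,1]$.
So $\Lambda(\nn)$ determines $\lambda_2$, which determines $m_2$ and
$\lambda_3$, and so on. If $\Lambda(\nn)=\Lambda(\ba)$, then $m_2=2$ and thus
$n_1=n_2=1$. The remaining $m_i$ then give $\nn=\ba$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{bare}]
The proof of Theorem~\ref{hard} only asks for values $H(\ba)$ with
$a_1=a_2=1$. By Lemma~\ref{mixture}, it suffices to compute such a value from
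an oracle for $F$, in time polynomial in $j=|\ba|$.

Let $E$ be the shift operator, $(EF)(N)=F(N+1)$. For $i\geq1$, the operator
$E-\Lambda$ sends the sequence $\binom Ni\Lambda^N$ to
$\binom N{i-1}\Lambda^{N+1}$, and it sends $\Lambda^N$ to zero. Put
\[
Q_0(z)=\prod_{|\nn|\leq j,\ \nn\neq\ba}(z-\Lambda(\nn))^{j+1},\qquad
Q(z)=Q_0(z)\,(z-\Lambda(\ba))^j.
\]
The degree $\Delta$ of $Q$ is polynomial in $j$. Its coefficients are
computable in polynomial time, and their absolute values sum to at most
$2^\Delta$. The operator $Q(E)$ annihilates each term of $F$ with
$|\nn|\leq j$ and $\nn\neq\ba$. It sends the term for $\ba$ to
$\beta H(\ba)\Lambda(\ba)^N$, where
\[
\beta=\binom j{a_1,\dots,a_k}\Lambda(\ba)^j\,Q_0(\Lambda(\ba)).
\]
By Lemma~\ref{rates}, $\beta\neq0$. The numbers $\Lambda(\nn)$ involved are
dyadic rationals with $O(j)$ digits, so $|\beta|\geq2^{-\mathrm{poly}(j)}$.

Once $kN2^{-N}\leq\frac12$, Lemma~\ref{rates} bounds the sum of the terms of
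$F(N)$ with $|\nn|>j$ by
\[
\sum_{i>j}(kN)^i\,2^{-(i+2)N}\leq2(kN)^{j+1}\,2^{-(j+3)N}.
\]
Since $2^{-j-3}\leq\frac23\Lambda(\ba)$, it follows that
\[
\left|\frac{(Q(E)F)(N)}{\beta\,\Lambda(\ba)^N}-H(\ba)\right|
\leq\frac{2^{\Delta+1}}{|\beta|}\,\big(k(N+\Delta)\big)^{j+1}
\Big(\frac23\Big)^N.
\]
Now $H(\ba)$ is an integer multiple of $2^{-|\mathcal P|j^2}$, where
$\mathcal P$ is the set of atomic programs in $\eta$. For a suitable $N$
polynomial in $j$, the error is less than half this unit. So we ask for
$F(N),\dots,F(N+\Delta)$ and round. \qed
\end{proof}

\section{Conclusion}

Let us return to Anne, and replace her third state by $n$ states that satisfy
neither $A$ nor $B$. Both (i) and (ii) mention $\program{p}$, but only (ii)
calls it in a loop. So Corollary~\ref{cellcor} applies.

Here the computation is essentially Gilbert's \cite{gilbert}. Let $b_i$ be the
probability that, in a uniformly random digraph on $i+1$ vertices, a given
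vertex reaches all the others. Summing over the possible sets of reachable
vertices gives a recurrence for $b_i$, and a formula for the probability $g_n$
of (ii):
\[
\sum_{j=0}^i\binom ij b_j\,2^{-(j+1)(i-j)}=1,\qquad
g_n=\sum_{j=0}^n\binom nj b_j\,2^{-(j+1)(n+1-j)}.
\]
The probability of (i) is $2^{-n-1}$. By (\ref{cells}), her credence in (ii) is
\[
0.6+0.4\cdot\frac{g_n-2^{-n-1}}{1-2^{-n-1}},
\]
which is $\frac23$ when $n=1$.

Unless $\mathsf E=\mathsf{NE}$, no such efficient recipe exists for the triple
$\eta$, although it repeats just one atomic program just once. This does not
say that every formula with a repeated loop call is hard, and I leave open
which ones are. It also concerns exact credences: Anne can always estimate
$\cred(\gamma)$ to within a small additive error by sampling valuations. What
Theorems~\ref{hard} and~\ref{bare} show is that she can compute it exactly in
polynomial time for every fixed $\gamma$ if and only if every $\shP$ function
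is computable in polynomial time.

\end{document}
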